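\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.1in]{geometry}

\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\rev}{\mathrm{Rev}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Price of Limited Authority in Exchange Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the exchange markets of Zheng, Cheng, Xu and Deng, a manager collects reports and posts prices and trading limits, but cannot force anyone to trade. We determine what this lack of authority costs in a market with $m$ divisible goods. Endowments are public, prices are nonnegative, and agents are quasi-linear, with private monotone concave valuations and no budget limits. In such a market, prices support the optimum when valuations are known, and the VCG mechanism elicits the optimum when trades can be enforced. We show that a manager with neither advantage cannot guarantee any constant fraction of the optimal welfare. The best ratio of a universally truthful mechanism is $(1+o(1))\ln\ln m/\ln m$.

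The impossibility holds with unlimited subsidy, a known independent prior, and only Bayesian truthfulness. The matching mechanism is randomized and prior-free, and works for all endowments. Its subsidy is at most $m\ln^3m$ times the optimal welfare, which is necessary up to a polylogarithmic factor. It clears the market exactly when there are at least $m\ln m$ agents, and otherwise may leave goods with the manager. If some optimal allocation gives no agent more than a $\theta$ share of any good, then as $m$ grows the best ratio tends to $1$ if and only if $\theta\ln m\to0$. Finally, if the subsidy may never exceed the optimal welfare, the ratio is at most $8/m$ even with one buyer and one seller, where VCG is still fully efficient.
\end{abstract}

\section{Introduction}

Many markets are regulated without being run. The operator of an exchange for securities, bandwidth or computing power can quote prices and cap positions, but each participant decides how much of each quote to use. Zheng, Cheng, Xu and Deng~\cite{ZCXD} turned this observation into a mechanism design problem. Agents report their valuations, the manager gives each of them a unit price and a trading interval, and the agents then trade as they please. For one good, linear valuations and budgets, they obtain a truthful $1/2$-approximation of market liquid welfare with a bounded subsidy.

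Their starting point is that such a manager is weaker than an auctioneer, who dictates allocations and payments. How much weaker is she? A market with one good does not reveal the answer. Without budgets, the VCG outcome for one good can be reproduced with prices and limits (Lemma~\ref{lem:bench}), so the lack of authority costs nothing there.

The question has content once there are several goods. An agent who is quoted prices for a bundle may take the parts she likes and decline the rest. She may also report an interest in the whole bundle just to obtain quotes for those parts. We study this effect in convex economies, where the two classical tools of market design each work perfectly: competitive prices decentralize the optimum, and VCG payments~\cite{Vickrey,Clarke,Groves} elicit it. Any loss therefore comes from asking for decentralization and truthfulness together. We find this loss asymptotically, including its leading constant.

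\subsection{Our Contributions}

We consider $m$ divisible goods, public endowments, and private monotone concave valuations. Budgets never bind, so market liquid welfare is ordinary welfare. The manager posts personal nonnegative prices and limits under which the agents' demands are compatible. The market is \emph{$\theta$-large} if some optimal allocation gives every agent at most a $\theta$ share of every good. Every market is $1$-large. Our results are as follows.

\begin{itemize}
\item \textbf{The optimal ratio.} The best approximation ratio of a universally truthful mechanism is $(1+o(1))\ln\ln m/\ln m$. The impossibility (Theorem~\ref{thm:lower}) allows any subsidy and needs only Bayesian truthfulness under a known independent prior. The mechanism (Theorem~\ref{thm:upper}) uses no prior and lets every agent be both a buyer and a seller. Its subsidy is at most $m\ln^3m\cdot\opt$. With at least $m\ln m$ agents it clears exactly; with fewer, the manager may be left with unsold goods.

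\item \textbf{How large a market must be.} Let $m\to\infty$ and $\eta=\theta\ln m$, and allow subsidies and unsold goods. On $\theta$-large markets the best ratio tends to $1$ if $\eta\to0$. It stays bounded away from $0$ and $1$ if $\eta$ tends to a positive constant, and it is $(1+o(1))\ln\eta/\eta$ if $\eta\to\infty$ (Corollary~\ref{cor:main}).

\item \textbf{Moderate subsidies.} With one buyer and one seller, a universally truthful mechanism whose subsidy never exceeds $\sigma\cdot\opt$ has ratio at most $4(1+\sigma)/m$ (Theorem~\ref{thm:subsidy}). Under the subsidy guarantee of~\cite{ZCXD}, that the subsidy is at most the agents' total utility, the ratio is at most $2/m$. In the same market VCG is efficient and meets both conditions with $\sigma=1$. The first bound also shows that our mechanism's subsidy is optimal up to a polylogarithmic factor.
\end{itemize}

\subsection{Related Work}

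\subsubsection*{Exchange Markets.}
The closest work is~\cite{ZCXD}, from which we take the manager's instruments and the question. The conflict between incentives and efficient exchange goes back to Hurwicz~\cite{Hurwicz}; see also Barber\`a and Jackson~\cite{BJ}. Blumrosen and Dobzinski~\cite{BD} approximate welfare in budget-balanced exchanges. D\"utting et al.~\cite{DFLLR} show that without a prior or a subsidy no constant ratio is possible even in bilateral trade. Bei et al.~\cite{BLWZ} relate subsidy to gains from trade in Bayesian matching markets, and Segal-Halevi and Hassidim~\cite{SH} bound the gains from trade at exogenous prices. These obstacles come from balancing payments or from fixed prices. Theorem~\ref{thm:lower} assumes neither.

\subsubsection*{Limited Enforcement.}
Incentive constraints that combine misreporting with disobedience are due to Myerson~\cite{Myerson}. Compte and Jehiel~\cite{CJ} let agents veto the whole outcome, and Guo and Conitzer~\cite{GC} let bidders withdraw false-name bids. Here an agent may decline any part of her trade at the quoted unit prices. The tension between a buyer who needs every good and buyers who need a few is familiar from item pricing~\cite{FGL}, and families of intersecting sets are standard in lower bounds for combinatorial auctions~\cite{Nisan}. We use both ideas in a convex market, against prices and limits that may depend on all reports.

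\subsubsection*{Exponential Prices and Large Markets.}
Exponential prices originate in online routing~\cite{AAP}. Bartal, Gonen and Nisan~\cite{BGN} combine them with small individual demands and a separate treatment of the highest bidder, and lose a logarithmic factor. When supplies exceed individual demands by a factor much larger than $\log m$, dynamic prices are nearly optimal under stochastic or random-order arrivals~\cite{AD,GM,GSW}. So when the manager owns the goods, our regime $\eta\to0$ is close to known results. Our price formula is a variant of the unnormalized exponential pricing of Ghuge, Singla and Wang~\cite{GSW}. What we add is the sharp ratio in small markets and a way to obtain the goods from owners who may refuse to sell. Logarithmic supply is also known to be necessary online~\cite{AWY}, because the future is unknown. Our manager sees all reports at once, and our bound is caused by incentives alone.

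\subsection{Paper Organization}
Section~\ref{sec:model} defines the model. Section~\ref{sec:tariff} shows how to turn convex tariffs into market rules and records the benchmarks. Section~\ref{sec:lower} proves the impossibility results, and Section~\ref{sec:mech} gives the matching mechanism. Section~\ref{sec:con} lists open questions.

\section{Model}\label{sec:model}

There are $n$ agents and $m$ divisible goods, with one unit of each good. Agent $i$ has a public endowment $\Gamma_i\in[0,1]^m$, where $\sum_i\Gamma_i\le\one$. Any remainder belongs to the manager, who has no value for it. The private valuation $v_i:[0,1]^m\to\R_+$ is continuous, concave and nondecreasing, with $v_i(0)=0$.

An \emph{allocation} is a list of bundles $z=(z_i)_i$ with $\sum_iz_i\le\one$. Its welfare is $W(z)=\sum_iv_i(z_i)$. Let $\opt(S)$ be the largest welfare that the agents of $S$ can obtain from the whole supply, and put
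\[
\opt=\opt([n]),\qquad O_i=\opt([n]\setminus\{i\}),\qquad M_i=v_i(\one).
\]
Concavity gives $v_i(cz)\ge cv_i(z)$ for $c\in[0,1]$. Hence arbitrary bundles $y_k\in[0,1]^m$ satisfy
\begin{equation}\label{eq:scale}
\sum_{k\in S}v_k(y_k)\le\max\Big\{1,\Big\|\sum_{k\in S}y_k\Big\|_\infty\Big\}\cdot\opt(S).
\end{equation}

\subsubsection*{Exchange Constraints.}
For each good $j$, agent $i$ receives a unit price $\lambda_{ij}\ge0$ and a closed interval $I_{ij}\subseteq[-\Gamma_{ij},1-\Gamma_{ij}]$ containing $0$. She may choose any net trade in the box $I_i=\prod_jI_{ij}$.

\subsubsection*{Agent Utility.}
A trade $x$ at prices $\lambda$ gives agent $i$ utility $u_i(x,\lambda)=v_i(\Gamma_i+x)-v_i(\Gamma_i)-\lambda\cdot x$.

\begin{definition}[Market Mechanism]\label{def:mech}
A market mechanism maps the reports to constraints $(I_i,\lambda_i)$ and trades $x_i\in I_i$ such that
\begin{enumerate}
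\item[(1)] $x_i$ maximizes the reported utility of agent $i$ over $I_i$;
\item[(2)] the holdings $z_i=\Gamma_i+x_i$ form an allocation.
\end{enumerate}
It \emph{clears exactly} if $\sum_iz_i=\one$. Otherwise the manager keeps the rest.
\end{definition}

Thus the limits make the demands compatible, as in the equilibrium-unique property of~\cite{ZCXD}, and the trades $x_i$ only break ties. That paper also allows rationing, with agents who plan for their worst equilibrium. Appendix~\ref{app:cons} shows that this does not remove the $\ln\ln m/\ln m$ barrier.

\begin{definition}[Truthful Market]
A mechanism is \emph{truthful} if, whatever the others report, no agent gains by changing her report and then choosing any trade in the box she receives. A randomized mechanism is \emph{universally truthful} if it is a distribution over truthful mechanisms. Given independent priors, a possibly randomized mechanism is \emph{Bayesian truthful} if no such deviation gains in expectation when the others are truthful.
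\end{definition}

\begin{definition}[Subsidy]
The subsidy is $-\sum_i\lambda_i\cdot x_i$. A mechanism is \emph{$\sigma$-subsidized} if its subsidy is at most $\sigma\cdot\opt$ for all reports and all outcomes of its coins. It is \emph{profitable} if this holds with $\sigma=0$.
\end{definition}

\begin{definition}[Large Market]
For $\theta\in(0,1]$, a market is \emph{$\theta$-large} if it has an optimal allocation with all entries at most $\theta$. Let $\alpha(m,\theta)$ be the supremum of the ratios $\alpha$ such that some universally truthful mechanism obtains $\E[W]\ge\alpha\cdot\opt$ on every $\theta$-large market with $m$ goods.
\end{definition}

\section{Truthful Rules from Convex Tariffs}\label{sec:tariff}

We begin with what prices and limits can do. The following lemma lets the manager charge any convex tariff for each good separately.

\begin{lemma}[Convex Tariffs]\label{lem:tariff}
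For each $i$ and $j$, let $F_{ij}$ be a continuous, convex, nondecreasing function on a closed subinterval of $[0,1]$ containing $0$ and $\Gamma_{ij}$. Suppose that neither the function nor its domain depends on the report of agent $i$. Put $F_i(z)=\sum_jF_{ij}(z_j)$. If for all reports we can choose an allocation in which each $z_i$ maximizes $v_i-F_i$, then some truthful mechanism has these holdings and payments $F_i(z_i)-F_i(\Gamma_i)$.
\end{lemma}

\begin{proof}
Put $x_i=z_i-\Gamma_i$, and let $I_{ij}$ be the interval between $0$ and $x_{ij}$. Set $\lambda_{ij}=(F_{ij}(z_{ij})-F_{ij}(\Gamma_{ij}))/x_{ij}$, or $0$ if $x_{ij}=0$. A convex function lies below its chords, so
\[
\lambda_i\cdot x\ge F_i(\Gamma_i+x)-F_i(\Gamma_i)\qquad\text{for all }x\in I_i,
\]
with equality at $x_i$. Whatever agent $i$ reports and trades, her utility is therefore at most her best utility under $F_i$. Reporting truthfully and trading $x_i$ attains that utility. \qed
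\end{proof}

The next lemma collects standard facts. It shows that every loss proved below needs private information, limited authority and interacting goods at the same time.

\begin{lemma}[Benchmarks]\label{lem:bench}
The optimal welfare is attained by each of the following:
\begin{enumerate}
\item[(1)] a market mechanism with uniform prices, if truthfulness is not required;
\item[(2)] the VCG mechanism, if trades can be enforced; it is individually rational, and its subsidy is at most $\sum_i\|\Gamma_i\|_\infty\cdot\opt\le m\cdot\opt$;
\item[(3)] a truthful market mechanism, if valuations are additively separable across goods, and in particular if $m=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $z^*$ be optimal. For (1), use the Lagrange multipliers of the supply constraints as prices. They exist because $z=0$ is strictly feasible.

For (2), let $W_{-i}$ be the best welfare of the other agents from the supply $\one-\Gamma_i$. VCG pays agent $i$ the amount $\sum_{k\ne i}v_k(z_k^*)-W_{-i}$, so her utility is $\opt-W_{-i}-v_i(\Gamma_i)\ge0$. Scaling the other bundles by $1-\|\Gamma_i\|_\infty$ shows that she is paid at most $\|\Gamma_i\|_\infty\opt$.

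For (3), let $-F_{ij}(\xi)$ be the best value that the other agents obtain from $1-\xi$ units of good $j$. Then $z_i^*$ maximizes $v_i-F_i$, and Lemma~\ref{lem:tariff} applies. \qed
\end{proof}

\section{The Limits of Truthful Market Rules}\label{sec:lower}

When goods interact, an agent's externality is no longer a sum over goods. We now show that no choice of prices and limits makes up for this.

\begin{theorem}\label{thm:lower}
Let $m\to\infty$, $\theta=\theta(m)$ and $\eta=\theta\ln m$. There are i.i.d.\ priors, supported on $\theta$-large markets, under which every Bayesian truthful mechanism, whatever its subsidy, satisfies:
\begin{enumerate}
\item[(1)] if $\eta\to\infty$, then $\E[W]\le(1+o(1))\frac{\ln\eta}{\eta}\,\E[\opt]$;
\item[(2)] if $\eta\to c\in(0,\infty)$, then $\E[W]\le(1-\delta(c)+o(1))\,\E[\opt]$, where $\delta(c)>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:subsidy}
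Consider one seller who owns all goods and one buyer. A universally truthful $\sigma$-subsidized mechanism has approximation ratio at most $4(1+\sigma)/m$. A universally truthful mechanism whose subsidy never exceeds the agents' total utility has ratio at most $2/m$.
\end{theorem}

\subsection{Unlimited Subsidy}

Serving an agent who needs every good requires prices whose sum she can afford. At such prices a sparse random set of goods is cheap. An agent of little value who needs only such a set can imitate the first agent, so she must be served at almost the same rate. Many sparse random sets still share a good, and the supply of that good limits the common rate.

\begin{proof}[of Theorem~\ref{thm:lower}]
The agents have no endowment. The goods belong to the manager, or equally well to an extra agent with valuation zero. Put $k=1/\theta$. For nonempty $S\subseteq[m]$ let
\[
\phi_S(z)=\min\Big\{1,\ \min_{j\in S}z_j/\theta\Big\}.
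\]
We use parameters $\eps,K,q,h$ as follows. In case (1), fix a small $\eps>0$ and take $K=\eta/\eps$, $q=2K/\eps$ and $h=\eps k$. In case (2), take $\eps=1/4$, $K=2$, $q=8$ and $h=k$. In both cases put $g=(1-2\eps)\ln m/\ln q$, so that $g\to\infty$ and $g\le\ln m$. Take any $n\ge2(g+h)$. Independently, each agent is
\begin{itemize}
\item \emph{broad} with probability $h/n$, with valuation $K\phi_{[m]}$;
\item \emph{narrow} with probability $g/n$, with valuation $\phi_S$, where $S$ contains each good independently with probability $1/q$ and is redrawn if empty;
\item of valuation zero otherwise.
\end{itemize}
Nobody values more than $\theta$ of a good, so every profile is $\theta$-large. For large $m$ we have $q\le m$, and hence $\Pr[j\in S]\le2/q$.

Call $\phi_{[m]}(z_i)$ or $\phi_S(z_i)$ the \emph{service} of a broad or narrow agent, respectively. Let $\beta_i$ and $\nu_i$ be the expected service of agent $i$ given that she is broad and given that she is narrow.

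\smallskip\noindent\emph{Imitation.}
Suppose that $i$ reports the broad valuation and is assigned service $\rho$ at prices $\lambda$. The assigned trade is at least as good as no trade for that report, so $\theta\rho\|\lambda\|_1\le K\rho$. Her box contains the trade that buys $\theta\rho$ of each good in $S$ and nothing else. If she is in fact narrow, this trade gives her utility $\rho-\theta\rho\sum_{j\in S}\lambda_j$. The pair $(\rho,\lambda)$ is independent of $S$, so the expected utility of this deviation is at least $(1-2K/q)\beta_i$. Her truthful utility is at most her service, because prices are nonnegative. Therefore
\begin{equation}\label{eq:imitate}
\nu_i\ge(1-2K/q)\beta_i .
\end{equation}
Let $X=\frac hn\sum_i\beta_i$ and $Y=\frac gn\sum_i\nu_i$ be the expected total services of the broad and the narrow agents. Then $Y\ge(1-2K/q)\frac ghX$.

\smallskip\noindent\emph{Congestion.}
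By the Chernoff bound, there are more than $(1+\eps)g$ narrow agents with probability at most $e^{-\eps^2g/3}$. If there are at most that many, each good independently lies in all their first draws with probability at least $q^{-(1+\eps)g}\ge m^{\eps-1}$. So some good lies in all narrow sets, except with probability
\[
P\le e^{-\eps^2g/3}+e^{-m^\eps}.
\]
When there is such a good, each unit of service uses $\theta$ of it, and the total service is at most $k$. In any case it is at most the number of nonzero agents, whose second moment is at most $(g+h+1)^2$. By Cauchy--Schwarz,
\[
X+Y\le k':=k+(g+h+1)\sqrt P\le k\big(1+(g+2)\sqrt P\big)=(1+o(1))k.
\]
Together with the bound on $Y$, this gives
\begin{equation}\label{eq:lbW}
\E[W]=KX+Y\le k'+\frac{(K-1)\,h\,k'}{h+(1-2K/q)g}.
\end{equation}

\noindent\emph{The optimum.}
If $Z$ is the number of broad agents, then $\opt\ge K\min\{k,Z\}$.

In case (1), use $\min\{k,Z\}\ge Z-Z(Z-1)/k$ and $\E[Z(Z-1)]\le h^2$ to get $\E[\opt]\ge(1-\eps)Kh$. By \eqref{eq:lbW},
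\[
\frac{\E[W]}{\E[\opt]}\le\frac{1+o(1)}{1-\eps}\left(\frac1\eta+\frac{\ln(2\eta/\eps^2)}{(1-\eps)(1-2\eps)\eta}\right)=(1+O(\eps)+o(1))\frac{\ln\eta}{\eta}.
\]
Letting $\eps$ tend to $0$ slowly enough proves (1).

In case (2) we have $k\to\infty$ and $\E[\opt]\ge2(k-\sqrt k)$. By \eqref{eq:lbW}, the ratio is at most $\frac12+\frac12\big(1+\frac{c}{4\ln8}\big)^{-1}+o(1)$. This proves (2). \qed
\end{proof}

One might try to stop the imitation by paying cash to agents who admit to being narrow. Appendix~\ref{app:bonus} shows that this fails unless the subsidy grows with the number of agents.

\subsection{Bounded Subsidy}

Imitation is more damaging when the goods come from a seller who values them as a whole. Buying one good then harms her as much as buying all of them.

\begin{proof}[of Theorem~\ref{thm:subsidy}]
Let $\phi(z)=\min_jz_j$. Give the seller valuation $\phi$ and the buyer valuation $V\phi$, where $V>0$. Fix a truthful mechanism in the support, and suppose that the buyer's bundle has minimum entry $\rho>0$. Her prices then sum to at most $V$, so some good $j$ has price at most $V/m$.

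Let $w=2V/m$, and change the buyer's valuation to $v'(z)=w\min\{z_j,\rho\}$. By reporting $V\phi$ and buying only good $j$, she can get utility at least $w\rho/2$. So when truthful she receives an amount $\xi\ge\rho/2$ of good $j$. The seller's value falls by at least $\xi$. Since the seller may refuse to trade, she is paid at least $\rho/2$.

Now change the seller's valuation to zero. She can still report $\phi$, so she is again paid at least $\rho/2$. In this profile $\opt=w\rho$, and the buyer pays at most $w\rho$. A $\sigma$-subsidized mechanism thus has $\rho/2-w\rho\le\sigma w\rho$, that is, $V\ge m/(4(1+\sigma))$. For every smaller $V$ we conclude that $\rho=0$ in every realization. The original profile then has $W\le1$ and $\opt\ge V$, which proves the first claim.

The subsidy is at most the total utility exactly when $W\ge\sum_iv_i(\Gamma_i)$. In the profile $(\phi,v')$ this requires $w\xi\ge\xi$, that is, $V\ge m/2$. The second claim follows in the same way. \qed
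\end{proof}

\section{Exponential Pricing Mechanism with Bounded Unprofitability}\label{sec:mech}

This section matches Theorem~\ref{thm:lower} without a prior and for arbitrary endowments.

\begin{theorem}\label{thm:upper}
Let $m\to\infty$, $\theta=\theta(m)$ and $\eta=\theta\ln m$. There is a universally truthful mechanism, defined for all $n$ and all endowments, whose ratio on $\theta$-large markets is at least
\begin{enumerate}
\item[(1)] $(1-o(1))\ln\eta/\eta$ if $\eta\to\infty$;
\item[(2)] a positive constant if $\eta$ is bounded;
\item[(3)] $1-o(1)$ if $\eta\to0$.
\end{enumerate}
It is profitable when the manager owns all goods. For $\theta=1$ and large $m$, it is $(m\ln^3m)$-subsidized, and it clears exactly whenever $n\ge m\ln m$.
\end{theorem}

\subsection{Mechanism Design}

Agents are considered in random order, and each may choose a small bundle at posted prices. A price rises steeply with the use of the good and decays over time. This would suffice if the manager owned the goods.

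The difficulty is that a large owner may refuse to sell. Her tariff cannot depend on her report, so any fixed offer may be too low for her. We let the report of an agent of very high value impose a surcharge on everybody else. In return she is offered a standby tariff that covers every surcharge she could impose. Whatever her value is, she is then willing to sell what the others still demand.

\subsubsection*{Parameters.}
Fix $\eps\in(0,1/10]$, a target ratio $a\in(0,1]$, a base $r>1$ and a number $\kappa\ge1$. Put
\[
s=\lceil\eps^{-2}\rceil,\quad b=a\theta,\quad d=\frac{\kappa(r-1)}{\theta},\quad \Lambda=\frac{7sr}{\eps b},\quad
\ell^*=\frac{b}{\ln r}\Big(d+\ln\frac{6sm}{\eps a(r-1)}\Big).
\]
Here $\ell^*\ge0$, since $d\ge r-1>\ln(r-1)$. Each agent draws an independent uniform time $t_i\in[0,1]$; we may assume that the times are distinct. We require two conditions.
\begin{enumerate}
\item[(C1)] $\ell^*+(s+4)b\le1$.
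\item[(C2)] For each allocation $z^*$ with entries at most $\theta$, with probability at least $1-\eps$ we have $\sum_{i:t_i\ge t}z_i^*\le\kappa(1-t)\one$ for all $t\le1-\eps$.
\end{enumerate}
By adding dummy agents with no value and no endowment, we assume $n\ge s$. All ties between bundles are broken in favor of the lexicographically smallest one. In particular, an agent with valuation zero always chooses the empty bundle.

\subsubsection*{Sampling.}
Let $L=\{i:t_i<\eps\}$ and $\tau=\opt(L)$. Agent $i$ is \emph{active} if $\eps\le t_i\le1-\eps$. She is \emph{ordinary} if $M_i\le\tau$, and an \emph{outlier} otherwise.

\subsubsection*{Runs.}
A \emph{run with surcharge} $f\in\R_+^m$ is the following simulation on the active agents in order of time. The base prices at time $t\in[\eps,1-\eps]$ are
\[
\pi_j(t)=\frac{\eps(r-1)\tau}{\theta m}\;r^{\ell_j(t)/b}\,e^{-dt},\qquad
\ell(t)=\sum_{k\text{ active and ordinary},\ t_k<t}y_k .
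\]
The demand $y_k$ of an active agent $k$ maximizes $v_k(y)-(\pi(t_k)+f)\cdot y$ over $[0,b]^m$. Outliers have demands but do not move prices.

\subsubsection*{Surcharges.}
Let $J_k=\{j:\Gamma_{kj}>b\}$. Define $w_{kj}=1/m+1/|J_k|$ for $j\in J_k$, and $w_{kj}=1/m$ otherwise. Thus $\|w_k\|_1\le2$. Let $\mu_k=0$ if $M_k\le\Lambda\tau$. Otherwise let $\mu_k$ be the integer power of two in $(\eps M_k/2,\eps M_k]$. The \emph{rival} $k(i)$ of agent $i$ is the agent $k\ne i$ with the largest $M_k$, with ties broken by a fixed order.

\subsubsection*{Admission.}
An active agent $i$ is \emph{admitted} if the other reports pass three tests, in the spirit of cross-checking~\cite{HH}:
\begin{itemize}
\item her rival is not in $L$;
\item fewer than $s$ other agents are outliers;
\item the set of the other ordinary agents has optimum at most $5s\tau$.
\end{itemize}
For an admitted agent, take the run with surcharge $f=\mu_{k(i)}w_{k(i)}$ and put $p_i=\pi(t_i)+f$ and $b_i=b$. For every other agent put $p_i=0$ and $b_i=0$.

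\subsubsection*{Tariffs.}
Let $\mu$ range over the integer powers of two with $\mu\ge O_i$. Let $D_i^\mu$ be the total demand of all active agents in the run with surcharge $\mu w_i$ and with agent $i$ deleted. If $i\in L$, or if this total has an entry larger than $1$, put $D_i^\mu=0$ instead. For $0\le\xi\le\max\{\Gamma_{ij},b_i\}$ define
\begin{equation}\label{eq:tariff}
F_{ij}(\xi)=p_{ij}\,\xi+\frac{2\Lambda O_i}{b}(\xi-b_i)^+
+\sum_{\mu}\frac{2\mu}{\eps b}\Big(\xi-\max\{b,\Gamma_{ij}-D_{ij}^\mu\}\Big)^+ .
\end{equation}
The last sum is the standby tariff. Its $\mu$-term vanishes for $j\notin J_i$, and is at most $2\mu D_{ij}^\mu/(\eps b)$ otherwise. The sum converges uniformly by Lemma~\ref{lem:standby} below.

\begin{algorithm}[htb]
\caption{Exponential Pricing Mechanism}\label{alg:main}
\begin{algorithmic}[1]
\Require Reports $(v_i)$, endowments $(\Gamma_i)$, and parameters satisfying (C1) and (C2).
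\Ensure Exchange constraints $(I_i,\lambda_i)$ and trades $x_i$.
\State Draw the times $t_i$ and compute $\tau$.
\For{$i=1$ to $n$}
\State Decide whether $i$ is admitted, and form $F_i$ by \eqref{eq:tariff}.
\State Let $z_i$ maximize $v_i-F_i$, and put $x_i=z_i-\Gamma_i$.
\State Obtain $(I_i,\lambda_i)$ from $F_i$ and $z_i$ as in Lemma~\ref{lem:tariff}.
\EndFor
\State \Return $\{(I_i,\lambda_i,x_i)\}_{i\in[n]}$
\end{algorithmic}
\end{algorithm}

\subsection{Market Outcomes}

We first study a single run. Write $T(t)=\|\pi(t)\|_1$, and let $\rev=\sum_k\pi(t_k)\cdot y_k$, summed over the active ordinary agents. Call the market \emph{regular} if there are at most $s$ outliers and the ordinary agents have optimum at most $6s\tau$. If anyone is admitted, the market is regular.

\begin{lemma}[Prices and Loads]\label{lem:run}
Every run, also with an agent deleted, satisfies for all $t\in[\eps,1-\eps]$
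\begin{equation}\label{eq:potential}
\frac{b}{r-1}\,T(t)+a\kappa\int_\eps^tT\le\eps a\tau+\rev .
\end{equation}
If the market is regular, the ordinary agents together demand at most $\ell^*+2b$ of each good, and $T(t)\le\eps\Lambda\tau$.
\end{lemma}

\begin{proof}
For $0\le\xi\le b$ we have $r^{\xi/b}\le1+(r-1)\xi/b$. So an ordinary agent $k$ raises $T$ by at most $\frac{r-1}{b}\pi(t_k)\cdot y_k$. Between arrivals $T'=-dT$, where $d=\frac{r-1}{b}a\kappa$. Also $T(\eps)\le\frac{r-1}{b}\eps a\tau$. Adding up the changes gives \eqref{eq:potential}.

Let the market be regular. If $\tau=0$, the base prices and the ordinary demands are zero. Otherwise let $h$ be the largest total ordinary demand for a good. No demand costs more than its value, so \eqref{eq:scale} gives $\rev\le6s\tau\max\{1,h\}$. The demands for good $j$ made while $\ell_j<\ell^*$ total at most $\ell^*+b$. The later ones face a base price of at least $6s\tau/b$, so they total at most $b\max\{1,h\}$. Hence $h\le(\ell^*+2b)\max\{1,h\}$, and (C1) forces $h\le\ell^*+2b<1$. Now $\rev\le6s\tau$, and \eqref{eq:potential} gives $T(t)\le7sr\tau/b=\eps\Lambda\tau$. \qed
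\end{proof}

The next lemma says that demand falls quickly enough as the surcharge grows. Its proof uses only \eqref{eq:scale} and \eqref{eq:potential}, and is in Appendix~\ref{app:standby}.

\begin{lemma}[Standby Demand]\label{lem:standby}
For every agent $i$, $\ \sum_\mu\mu\,w_i\cdot D_i^\mu\le(\log_2(2rm/b)+5)\,O_i$.
\end{lemma}

For the analysis, number the agents so that $M_1\ge M_2\ge\cdots$, with the same tie-breaking as for rivals. The \emph{main run} is the run with surcharge $\mu_1w_1$. Every admitted agent $i\ne1$ takes her prices from the main run. If $\mu_1=0$ then $\mu_2=0$, and the same holds for agent $1$. In particular it holds for every admitted ordinary agent.

Call agent $i$ \emph{dominant} if $M_i>\Lambda O_i$. Only agent $1$ can be dominant. An active ordinary agent is never dominant, because $M_i\le\tau\le O_i$.

\begin{lemma}[Feasibility]\label{lem:feasible}
An admitted agent who is not dominant holds exactly her demand in the run that sets her prices. For every good $j$,
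\[
\sum_iz_{ij}\le\max\Big\{1-b,\ \sum_{i:M_i>0}\Gamma_{ij}\Big\}\le1 .
\]
\end{lemma}

\begin{proof}
Agents with $M_i=0$ hold nothing, so assume $\opt>0$. We use the following observation:
\begin{equation}\label{eq:marginal}
\text{if $F_{ij}$ has slope at least $c$ just to the left of $z_{ij}>0$, then }c\,z_{ij}\le v_i(z_i).
\end{equation}
Indeed, giving up a small amount $\delta$ of good $j$ saves at least $c\delta$. By concavity it loses at most $\delta v_i(z_i)/z_{ij}$.

If $i$ is not dominant, then $\opt\le O_i+M_i\le2\Lambda O_i$. So $F_{ij}$ has slope at least $\opt/b$ above $b_i$. If she is admitted, \eqref{eq:marginal} places all her optimal bundles in $[0,b]^m$. There $F_i(z)=p_i\cdot z$, which proves the first claim.

Agents who are not admitted hold at most their endowments. This proves the second claim if nobody is admitted. It also shows that their total value is at most $\opt$. By \eqref{eq:marginal}, the agents who are neither admitted nor dominant together hold at most $b$ of each good.

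Now suppose that someone is admitted. Then the market is regular and $1\notin L$. Fix $j$, and first assume that agent $1$ is not dominant or that $z_{1j}\le b$. A dominant agent $1$ is an outlier, since $M_1>\Lambda O_1\ge\Lambda\tau$. The admitted ordinary agents hold at most $\ell^*+2b$ by Lemma~\ref{lem:run}. The outliers who are admitted or dominant hold at most $sb$, and all remaining agents hold at most $b$. By (C1) the total is at most $1-b$.

It remains to treat a dominant agent $1$ with $z_{1j}>b$. Then $\mu_1>\eps M_1/2\ge O_1$, so $\mu_1$ occurs in her standby tariff. She is an outlier, so deleting her does not change the main run. The other agents demand at most $\ell^*+(s+2)b\le1$ of each good in that run. Their total demand is therefore $D:=D_1^{\mu_1}$.

Above $\max\{b,\Gamma_{1j}-D_j\}$ her tariff has slope at least $2\mu_1/(\eps b)>M_1/b$. As $z_{1j}>b$, \eqref{eq:marginal} implies $z_{1j}\le\Gamma_{1j}-D_j$. The other admitted agents hold at most $D_j$ in total, and the remaining agents hold at most their endowments. The total is thus at most $\sum_{i:M_i>0}\Gamma_{ij}$. \qed
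\end{proof}

\begin{lemma}[Truthfulness]\label{lem:truth}
Algorithm~\ref{alg:main} is universally truthful.
\end{lemma}

\begin{proof}
Fix the times. If $i\in L$, her tariff depends on the reports only through $O_i$. If $i\notin L$, then $\tau$ does not depend on her report. Neither do her rival, the admission tests, $O_i$ or the vectors $D_i^\mu$. The price $p_i$ depends only on $\tau$, the rival and earlier agents. Each $F_{ij}$ is continuous, convex and nondecreasing. Lemmas~\ref{lem:tariff} and~\ref{lem:feasible} finish the proof. \qed
\end{proof}

\begin{lemma}[Bounded Compensation]\label{lem:comp}
Algorithm~\ref{alg:main} is $\sigma$-subsidized with
\[
\sigma=\frac{m}{\eps b^2}\big(21sr+2\log_2(2rm/b)+10\big).
\]
It is profitable if all agents' endowments are zero.
\end{lemma}

\begin{proof}
The subsidy is at most $\sum_iF_i(\Gamma_i)$, which is zero without endowments. By Lemma~\ref{lem:run}, $p_{ij}\le\eps\Lambda\tau+2\eps\opt\le\Lambda\opt$. So the first two terms of \eqref{eq:tariff} contribute at most $3m\Lambda\opt/b$ in total. The standby terms of agent $i$ contribute at most
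\[
\frac{2}{\eps b}\sum_\mu\mu\sum_{j\in J_i}D_{ij}^\mu\le\frac{2|J_i|}{\eps b}\sum_\mu\mu\,w_i\cdot D_i^\mu .
\]
Now apply Lemma~\ref{lem:standby} and $\sum_i|J_i|\le m/b$. \qed
\end{proof}

\subsection{Approximation Ratio}

Each admitted agent could choose an $a$ fraction of her optimal bundle. The random order bounds the expected cost of these bundles by the time integral of the prices. By \eqref{eq:potential}, the revenue of the run covers that integral.

\begin{lemma}\label{lem:welfare}
For every allocation $z^*$ with entries at most $\theta$, Algorithm~\ref{alg:main} satisfies
\[
\E[W]\ge a\big(W(z^*)-20\sqrt\eps\cdot\opt\big).
\]
\end{lemma}

\begin{proof}
\emph{Admission is likely.}
Put $O'=\opt(\{s+1,\dots,n\})$. Let $\mathcal G$ be the event that
\[
1,2\notin L,\qquad L\cap\{1,\dots,s\}\ne\emptyset,\qquad O'\le\max\{4M_s/\eps^2,\ 2\tau/\eps\}.
\]
The first condition fails with probability at most $2\eps$, and the second with probability $(1-\eps)^s\le\eps$. For the third, suppose $O'>4M_s/\eps^2$, and fix an allocation attaining $O'$. The value that it gives to sampled agents is at most $\tau$. This value has mean $\eps O'$ and variance at most $\eps M_sO'$. By Chebyshev's inequality, it is below $\eps O'/2$ with probability at most $\eps$. Hence $\Pr[\mathcal G]\ge1-4\eps$.

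On $\mathcal G$ we have $\tau\ge M_s$. So there are fewer than $s$ outliers, and the ordinary agents have optimum at most $s\tau+O'\le5s\tau$. Every rival is agent $1$ or $2$. Thus all active agents are admitted.

\smallskip\noindent\emph{Two bounds on welfare.}
Let $\pi$, $T$ and $\rev$ refer to the main run, and define
\[
A=\kappa\int_\eps^{1-\eps}T,\qquad C=\sum_{i\text{ active}}\pi(t_i)\cdot z_i^*,\qquad V=\sum_{i\text{ active}}v_i(z_i^*).
\]
Assume $\mathcal G$. An active agent can choose $0$ or $az_i^*$, and both lie in $[0,b]^m$. Therefore
\[
v_i(z_i)\ge F_i(z_i)+\max\{0,\ a\,v_i(z_i^*)-a\,p_i\cdot z_i^*\}.
\]
The active ordinary agents hold their demands in the main run. So \eqref{eq:potential} gives
\[
\sum_{i\text{ active}}F_i(z_i)\ge\rev\ge a(A-\eps\opt).
\]
The main surcharge has norm $\|\mu_1w_1\|_1\le2\eps\opt$. Only agent $1$ can face another run, and only if $M_1>\Lambda\tau$. In that case Lemma~\ref{lem:run} gives $\|p_1\|_1\le\eps\Lambda\tau+2\eps M_2\le3\eps\opt$. Thus $\sum_{i\text{ active}}p_i\cdot z_i^*\le C+5\eps\opt$. On $\mathcal G$ we obtain
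\begin{equation}\label{eq:two}
W/a\ge A-\eps\opt\qquad\text{and}\qquad W/a\ge V+A-C-6\eps\opt .
\end{equation}

\noindent\emph{Comparing $A$ and $C$.}
Let $R(t)=\sum_{i:t_i\ge t}z_i^*$. Let $\chi(t)$ be the indicator that both $R(t)\le\kappa(1-t)\one$ and $\kappa\int_\eps^tT\le\opt/\sqrt\eps$. Put
\[
A'=\kappa\int_\eps^{1-\eps}\chi T,\qquad C'=\sum_{i\text{ active}}\chi(t_i)\,\pi(t_i)\cdot z_i^* .
\]
Then $A'\le\min\{A,\opt/\sqrt\eps\}$. For $t\ge\eps$, both $\chi(t)$ and $\pi(t)$ are determined by the arrivals strictly before $t$. Their law given $t_i=t$ is therefore the same as their law given $t_i\ge t$, an event of probability $1-t$. Summing over $i$,
\[
\E[C']=\int_\eps^{1-\eps}\E\Big[\chi(t)\,\frac{\pi(t)\cdot R(t)}{1-t}\Big]\,dt\le\E[A'].
\]

\noindent\emph{Taking expectations.}
Let $\mathcal Z$ be the event $A>\opt/\sqrt\eps$. If $\Pr[\mathcal G\cap\mathcal Z]\ge2\sqrt\eps$, the first bound in \eqref{eq:two} gives $\E[W]\ge a\opt$, and we are done. Assume otherwise.

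Let $\mathcal H$ be the intersection of $\mathcal G$ with the event in (C2), so that $\Pr[\mathcal H]\ge1-5\eps$. On $\mathcal H\setminus\mathcal Z$ we have $A'=A$ and $C'=C$. Use the second bound in \eqref{eq:two} there, the first bound on $\mathcal H\cap\mathcal Z$, and $W\ge0$ elsewhere. This gives
\[
\E[W]/a\ge\E\big[V\,\mathbb I_{\mathcal H\setminus\mathcal Z}\big]+\E\big[(A'-C')\,\mathbb I_{\mathcal H}\big]-6\eps\opt .
\]
Since $\E[V]=(1-2\eps)W(z^*)$ and $V\le\opt$, the first term is at least $W(z^*)-(7\eps+2\sqrt\eps)\opt$. Since $\E[A'-C']\ge0$ and $A'-C'\le\opt/\sqrt\eps$, the second is at least $-5\sqrt\eps\,\opt$. The total loss is at most $(13\eps+7\sqrt\eps)\opt\le20\sqrt\eps\,\opt$. \qed
\end{proof}

It remains to choose the parameters. The calculation is in Appendix~\ref{app:param}.

\begin{lemma}\label{lem:param}
Fix $\eps$. Conditions (C1) and (C2) hold for all large $m$ in each of these cases:
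\begin{enumerate}
\item[(1)] $\eta\to\infty$, with $\kappa=1/\eps$, $r=\eps^2\eta$ and $a=(1-2\eps)\ln\eta/\eta$;
\item[(2)] $\eta$ is bounded, with $\kappa=1/\eps$, $r=2$ and a small enough constant $a>0$;
\item[(3)] $\eta\to0$, with $\kappa=r=1+\eps$ and $a=(1+\eps)^{-3}$.
\end{enumerate}
\end{lemma}

\begin{proof}[of Theorem~\ref{thm:upper}]
By Lemmas~\ref{lem:truth}, \ref{lem:welfare} and~\ref{lem:param}, Algorithm~\ref{alg:main} is universally truthful and has ratio at least $a(1-20\sqrt\eps)$. Taking $\eps=1/1600$ gives (2). Letting $\eps$ tend to $0$ slowly enough gives (1) and (3). Lemma~\ref{lem:comp} gives profitability without endowments. For $\theta=1$ and fixed $\eps$ it gives $\sigma=O(m\ln^3m/(\ln\ln m)^2)$. So $\sigma\le m\ln^3m$ for large $m$, if $\eps$ decreases slowly enough.

For exact clearing, let $\theta=1$ and $n\ge m\ln m$. At most $m/b=o(m\ln m)$ agents have $J_i\ne\emptyset$, so at least $1/\eps$ agents own at most $b$ of every good. Choose one of them, $u$, uniformly at random, and run the algorithm with her report replaced by zero. By Lemma~\ref{lem:feasible}, the vector $x_u=\one-\Gamma_u-\sum_{i\ne u}z_i$ is nonnegative. Replace her constraints by the box $\prod_j[0,x_{uj}]$ at price zero. Taking $x_u$ is optimal for her, and the market then clears exactly. Her report is ignored and she is paid nothing, so truthfulness and the subsidy bounds are preserved. Ignoring her lowers $W(z^*)$ by at most an $\eps$ fraction in expectation. \qed
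\end{proof}

A universally truthful mechanism is Bayesian truthful under every independent prior. Theorems~\ref{thm:lower} and~\ref{thm:upper} therefore combine as follows.

\begin{corollary}[Price of Limited Authority]\label{cor:main}
As $m\to\infty$,
\[
\alpha(m,1)=(1+o(1))\frac{\ln\ln m}{\ln m}.
\]
More generally, let $\eta=\theta\ln m$. If $\eta\to\infty$, then $\alpha(m,\theta)=(1+o(1))\ln\eta/\eta$. If $\eta$ tends to a positive constant, then $\alpha(m,\theta)$ stays bounded away from $0$ and $1$. Finally, $\alpha(m,\theta)\to1$ if and only if $\eta\to0$.
\end{corollary}

\section{Conclusion}\label{sec:con}

For concave valuations without budget limits, prices and limits can replace central authority when there is one good. With $m$ goods they lose a factor asymptotic to $\ln m/\ln\ln m$, and a factor at least linear in $m$ if the subsidy must stay comparable to the optimal welfare. When subsidies are allowed, the loss vanishes once individual shares are small compared with $1/\ln m$.

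Several questions remain. Our mechanism is randomized, and we do not know the best deterministic ratio. We do not know what exact clearing costs when there are only a few agents. Binding budgets, and with them market liquid welfare for several goods, are outside our positive result. Finally, our hard instances use complements. Does limited authority cost only a constant factor when the goods are substitutes?

\begin{thebibliography}{99}
\bibitem{AD} Agrawal, S., Devanur, N.R.: Fast algorithms for online stochastic convex programming. In: SODA (2015)
\bibitem{AWY} Agrawal, S., Wang, Z., Ye, Y.: A dynamic near-optimal algorithm for online linear programming. Operations Research 62(4) (2014)
\bibitem{AAP} Awerbuch, B., Azar, Y., Plotkin, S.: Throughput-competitive on-line routing. In: FOCS (1993)
\bibitem{BJ} Barber\`a, S., Jackson, M.O.: Strategy-proof exchange. Econometrica 63(1) (1995)
\bibitem{BGN} Bartal, Y., Gonen, R., Nisan, N.: Incentive compatible multi unit combinatorial auctions. In: TARK (2003)
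\bibitem{BLWZ} Bei, X., Li, B., Wu, W., Zhou, S.: Second-best gains from trade in matching markets. arXiv:2609.18724 (2026)
\bibitem{BD} Blumrosen, L., Dobzinski, S.: Reallocation mechanisms. arXiv:1404.6786 (2014)
\bibitem{Clarke} Clarke, E.H.: Multipart pricing of public goods. Public Choice 11 (1971)
\bibitem{CJ} Compte, O., Jehiel, P.: Veto constraint in mechanism design: inefficiency with correlated types. American Economic Journal: Microeconomics 1(1) (2009)
\bibitem{DFLLR} D\"utting, P., Fusco, F., Lazos, P., Leonardi, S., Reiffenh\"auser, R.: Efficient two-sided markets with limited information. In: STOC (2021)
\bibitem{FGL} Feldman, M., Gravin, N., Lucier, B.: Combinatorial auctions via posted prices. In: SODA (2015)
\bibitem{GSW} Ghuge, R., Singla, S., Wang, Y.: Single-sample and robust online resource allocation. arXiv:2505.02963 (2025)
\bibitem{Groves} Groves, T.: Incentives in teams. Econometrica 41(4) (1973)
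\bibitem{GC} Guo, M., Conitzer, V.: False-name-proofness with bid withdrawal. arXiv:1208.6501 (2012)
\bibitem{GM} Gupta, A., Molinaro, M.: How the experts algorithm can help solve LPs online. Mathematics of Operations Research 41(4) (2016)
\bibitem{HH} Ha, B.Q., Hartline, J.D.: Mechanism design via consensus estimates, cross checking, and profit extraction. In: SODA (2012)
\bibitem{Hurwicz} Hurwicz, L.: On informationally decentralized systems. In: Decision and Organization. North-Holland (1972)
\bibitem{Myerson} Myerson, R.B.: Optimal coordination mechanisms in generalized principal--agent problems. Journal of Mathematical Economics 10(1) (1982)
\bibitem{Nisan} Nisan, N.: The communication complexity of approximate set packing and covering. In: ICALP (2002)
\bibitem{SH} Segal-Halevi, E., Hassidim, A.: Truthful bilateral trade is impossible even with fixed prices. arXiv:1711.08057 (2017)
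\bibitem{Vickrey} Vickrey, W.: Counterspeculation, auctions, and competitive sealed tenders. Journal of Finance 16(1) (1961)
\bibitem{ZCXD} Zheng, Y., Cheng, Y., Xu, C., Deng, X.: Mechanism design for exchange markets. arXiv:2410.07023 (2024)
\end{thebibliography}

\appendix

\section{Extensions of Section~\ref{sec:lower}}

\subsection{Cash Bonuses}\label{app:bonus}

\begin{proposition}
Suppose that the manager may also pay nonnegative cash bonuses, which depend on the reports but not on the trades that the agents choose. Theorem~\ref{thm:lower} still holds if the expected total subsidy is at most $\sigma\,\E[\opt]$, for any $\sigma$ that depends only on $m$ and $\theta$.
\end{proposition}

\begin{proof}
Let $c_i$ be the expected utility of agent $i$ when her valuation is zero. That type can make any report and then not trade. So no report earns an expected bonus above $c_i$, and \eqref{eq:imitate} becomes $\nu_i+c_i\ge(1-2K/q)\beta_i$.

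Utilities are nonnegative and sum to the welfare plus the subsidy. Each agent has valuation zero with probability at least $1/2$. Hence $\sum_ic_i\le2(1+\sigma)\E[\opt]\le2(1+\sigma)K(g+h)$. The lower bound on $Y$ weakens by $\frac gn\sum_ic_i$. For fixed $m$ this tends to $0$ as $n\to\infty$, and all other estimates are uniform in $n$. \qed
\end{proof}

\subsection{Rationing and Conservative Agents}\label{app:cons}

Let the agents have no endowments. Suppose that the manager posts constraints and offers a supply vector of at most $\one$, without ensuring that the demands fit. A state is \emph{reachable} if the purchases fit in the supply and each agent's purchase is optimal for her true valuation, among those in her box that fit in what the others leave. Such a state exists: let the agents choose one after another. As in~\cite{ZCXD}, utilities and welfare are measured by their infima over the reachable states.

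\begin{proposition}
In this model, every universally truthful mechanism for general markets has ratio at most $(1+o(1))\ln\ln m/\ln m$.
\end{proposition}

\begin{proof}
Let $\theta=1$, $K=\lceil\ln m\rceil$, $q=K\lceil\ln\ln m\rceil$ and $n=\lfloor\ln m/\ln q\rfloor$. Use $q^n$ goods indexed by $[q]^n$, and make all other goods worthless. A broad agent has valuation $K\phi_{[q]^n}$. A narrow agent $i$ has valuation $\phi_{S_i}$, where $S_i=\{j:j_i=e_i\}$ and the $e_i\in[q]$ are independent and uniform. The narrow sets always share a good, so the total service is at most $1$.

Fix the coins, an agent $i$, and narrow types for the others. Let $\rho$ be the infimum of her service over the reachable states when she is broad and truthful. Let $\lambda$ be her prices. Then $\rho\sum_{j\in[q]^n}\lambda_j\le K\rho$, and her box allows buying $\rho$ of each of these goods.

Take any reachable state in which she is narrow but reports the broad valuation. We claim that the others leave her at least $\rho$ of each good in $[q]^n$. Remove her purchase, and let the others move in turn. An agent whose set costs less than $1$ per unit of service raises her service as far as possible, keeping any extra goods, which must be free. Every other agent keeps her purchase, which is already optimal. Finally let $i$ choose optimally as a broad agent. After an agent's turn her options only shrink, so the resulting state is reachable when $i$ is broad. Her service in it is thus at least $\rho$. The others' holdings have only grown, which proves the claim.

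The narrow agent can therefore secure utility $\rho(1-\sum_{j\in S_i}\lambda_j)$ by imitation. Its average over $e_i$ is at least $(1-K/q)\rho$. By truthfulness, the same lower bound holds for her average worst-case service in the all-narrow profile. These worst-case services sum to at most $1$. So for some agent and some types of the others, the expectation of $\rho$ over the coins is at most $1/(n(1-K/q))$. When that agent is broad, $\opt\ge K$ and the worst-case welfare is at most $K\rho+1$. The ratio is at most $1/(n(1-K/q))+1/K=(1+o(1))\ln\ln m/\ln m$. \qed
\end{proof}

\section{Omitted Proofs in Section~\ref{sec:mech}}

\subsection{Proof of Lemma~\ref{lem:standby}}\label{app:standby}

If $i\in L$ or $O_i=0$, all $D_i^\mu$ vanish. Otherwise $\tau\le O_i$. Consider a level $\mu$ with $D_i^\mu\ne0$. The demands in its run form an allocation, and none costs more than its value. Hence $\mu w_i\cdot D_i^\mu\le O_i$ and $\rev\le O_i$. By \eqref{eq:potential}, $T(t)\le2rO_i/b$ throughout this run.

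Put $\mu_0=2rmO_i/b$. There are at most $\log_2(2rm/b)+1$ levels in $[O_i,\mu_0)$, and each contributes at most $O_i$.

At a level $\mu\ge\mu_0$ with $D_i^\mu\neq0$, every base price is at most $\mu/m\le\mu w_{ij}$. So each agent $k$ faces a price vector $p$ with $\mu w_i\le p\le2\mu w_i$. Define the nonnegative, nonincreasing functions
\[
\psi_k(\mu)=\max_{y\in[0,b]^m}\{v_k(y)-\mu w_i\cdot y\},\qquad\psi=\sum_{k\ne i}\psi_k .
\]
Her demand satisfies $v_k(y_k)-\mu w_i\cdot y_k\ge v_k(y_k)-p\cdot y_k\ge\psi_k(2\mu)$. Therefore $\psi_k(\mu/2)\ge\psi_k(2\mu)+\frac\mu2w_i\cdot y_k$. Summing over $k$,
\[
\mu\,w_i\cdot D_i^\mu\le2\big(\psi(\mu/2)-\psi(2\mu)\big).
\]
This also holds when $D_i^\mu=0$. The sum over $\mu\ge\mu_0$ telescopes to at most $4\psi(\mu_0/2)$.

Finally, take any bundles for the agents $k\ne i$, and let $h$ be the largest entry of their sum. By \eqref{eq:scale}, their value is at most $\max\{1,h\}O_i$. At prices $\mu_0w_i/2$ they cost at least $\mu_0h/(2m)\ge hO_i$. So $\psi(\mu_0/2)\le O_i$, and the lemma follows. \qed

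\subsection{Proof of Lemma~\ref{lem:param}}\label{app:param}

Substituting $b=a\theta$ gives
\[
\ell^*=\frac{a}{\ln r}\Big(\kappa(r-1)+\eta+\theta\ln\frac{6s}{\eps a(r-1)}\Big).
\]
When $\kappa=1/\eps$, condition (C2) always holds, since $\kappa(1-t)\ge1$ for $t\le1-\eps$.

In case (1), $a(r-1)\to\infty$, so the last logarithm is eventually negative. Then
\[
\ell^*\le(1-2\eps)(1+\eps)\frac{\ln\eta}{\ln(\eps^2\eta)}\le1-\eps+o(1).
\]
As $b\le a\to0$, (C1) follows.

In case (2), $\ell^*+(s+4)b=O(a\ln(2/a))$, with a constant that depends only on $\eps$ and the bound on $\eta$. So a small constant $a$ satisfies (C1).

In case (3), $\theta\to0$ and $(r-1)/\ln r\le r$. Hence $\ell^*+(s+4)b\le(1+\eps)^{-1}+o(1)$, which gives (C1). For (C2), let $R_j(t)=\sum_{i:t_i\ge t}z_{ij}^*$. Its mean is at most $1-t$, and $\sum_i(z_{ij}^*)^2\le\theta$. Hoeffding's inequality gives
\[
\Pr\big[R_j(t)>1-t+\eps^2/2\big]\le e^{-\eps^4/(2\theta)}.
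\]
Take a union bound over all goods and all multiples $t$ of $\eps^2/2$ in $[0,1]$. The failure probability is at most $(2\eps^{-2}+1)\,m\,e^{-\eps^4/(2\theta)}$, which tends to $0$ because $\theta\ln m\to0$. Outside the failure event, monotonicity of $R_j$ gives $R_j(t)\le1-t+\eps^2\le(1+\eps)(1-t)$ for all $t\le1-\eps$. \qed

\end{document}
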